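# Inseparable Drifting Faults in Dynamical Systems: Sharp Performance Limits and Cascade Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one additive and several multiplicative faults can be estimated when they drift at a bounded rate and enter a linear system through the same channel. We assume that this channel is detectable in steady state and that the faults multiply smooth, constant-rank nonlinearities of an exactly measured signal. If the signal moves by at most $v(n)$ in $n$ samples, the error of every estimator is bounded below in terms of the $\kappa$-fold iterate of $n\mapsto n/v(n)$. Here $\kappa$ is the number of derivatives needed to tell the nonlinearities apart. A suitable probing signal and a cascade of $\kappa$ regressions attain this bound up to a constant. For a scalar signal of roughness $\beta$, a polynomial fault of degree $m$, sampling period $h$ and no noise, the optimal error has order $h^{(1-\beta)^m}$. A single regression on the aggregated fault cannot beat $h^{\max\{1-m\beta,0\}}$ with any horizon. For Brownian excitation we also find the logarithmic factor. This gives the exact almost-sure order in the Hairer–Mattingly estimate for Wiener polynomials with Lipschitz coefficients.

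## 1. Introduction

Faults that enter a system through different dynamics can often be isolated by decoupling all but one of them. This is impossible for an offset and a loss of effectiveness in the same actuator, because the plant only responds to their combined effect. Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani [1] call such faults *dynamically inseparable*. They estimate them with a residual generator followed by a regression over the last $n$ samples. For faults that change by at most $\lambda$ per sample, their regression bound has order $\lambda n/V_n$, where $V_n$ is the standard deviation of the regressor over the window. Their analysis treats one multiplicative fault, a restriction made to simplify the presentation.

The architecture has since been extended to parameter-varying plants [2] and to several multiplicative faults with input design [3]. Set-membership methods enclose drifting parameters recursively [4]. In econometrics, local least squares is known to degenerate when the regressors are random walks [5]. To our knowledge, these works do not determine the error that every estimator must incur when several drifting faults share one channel and one exciting signal. This happens, for example, when the offset, slope and curvature of an actuator characteristic all degrade.

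The closest mathematical result comes from stochastic analysis. Building on [7], Hairer and Mattingly [6, Theorem 7.1] consider a polynomial of degree $d$ in a Brownian motion, with time-varying coefficients. Outside an event of negligible probability, if the polynomial is bounded by $\varepsilon$ and the Lipschitz constants of the coefficients are not too large, then the coefficients are bounded by $\varepsilon^{3^{-d}}$. They remark that the base 3 can be replaced by any number above 2, and they discuss sharpness through an example of degree one [6, Remark 7.2]. That example does not decide whether the exponent must decay exponentially with the degree.

**Problem statement.** *Given bounds on the drift of the faults and on the movement of the exciting signal, find the order of the smallest error that a causal estimator can guarantee, and construct an estimator that attains it.*

**Our contributions.** Under the detectability and constant-rank assumptions of Section 2, we prove the following.

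(i) For every excitation with increments bounded by a profile $v$, we construct a slowly drifting fault that leaves all measurements unchanged. Its size is given by the $\kappa$-fold iterate of $n/v(n)$ (Theorem 3.1).

(ii) We append $\kappa-1$ regressions to the filter of [1] and bound the resulting error (Theorem 3.4). For every profile, this cascade matches the lower bound under a suitable probing signal (Theorem 3.5).

(iii) We find the optimal error order for uniformly rough scalar signals and for Brownian signals (Corollary 3.6 and Theorem 3.8). In the rough case with polynomial faults, a single regression on the aggregated fault is polynomially suboptimal from two multiplicative faults onward (Proposition 3.7). The Brownian case shows that the exponential loss in [6] is necessary (Corollary 3.9).

Several ideas come from earlier work. Recovering one derivative at a time is the mechanism of Norris-type lemmas [6, 8]. Successive projection onto moving subspaces is related to the theory of Lipschitz selections [9]. Turning an invisible signal into an error bound is standard in optimal recovery [10]. The main new ingredient is the multiscale construction of that signal.

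Section 2 describes the model. Section 3 states the results and Section 4 proves them. Section 5 applies them to a steering actuator.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathfrak q$ for the forward shift, and $\Delta g(k)=g(k+1)-g(k)$. The mean and standard deviation of the last $n$ samples of $u$ are $\mu_n[u]$ and $V_n[u]$. For a finite set of times $S$, put $\|y\|_S^2=(\#S)^{-1}\sum_{s\in S}|y(s)|^2$. The largest absolute coefficient of a polynomial $Q$ is $\|Q\|$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem Description and Outline of the Approach

### 2.1. Model description

We use the model of [1] with $m\ge1$ multiplicative faults and a disturbance $w$ in the fault channel:

$$H(\mathfrak q)[x]+L(\mathfrak q)[z]+F(\mathfrak q)\big[f_{\rm a}+E(z)f_{\rm m}+w\big]=0,\qquad k\ge0. \tag{1}$$

Here $H,L$ are polynomial matrices and $F$ is a polynomial column. The signal $x$ is unknown and $z$ is measured. The row $E(z)$ depends on a subvector $u\in\mathbb R^p$ of $z$, called the *excitation*. With $f=(f_{\rm a},f_{\rm m})\in\mathbb R^{m+1}$, we write the aggregated fault as

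$$f_{\rm a}+E(z)f_{\rm m}=\varphi(u)^\top f .$$

Fix $\lambda>0$ and $\sigma\ge0$. A solution of (1) is *admissible* if $|\Delta f|\le\lambda$ and $|w|\le\sigma$ at all times. The noise-free model of [1] has $\sigma=0$.

**Assumption 2.1 (Steady-state detectability).** *There is a polynomial row $N$ with $NH=0$ and $N(1)F(1)=-1$.*

This is feasibility of the linear program in [1, Lemma 3.1]. For an integer $\nu$ at least the degrees of $NL$ and $NF$, the causal residual $r=\mathfrak q^{-\nu}NL[z]$ satisfies

$$r=\mathcal T[\varphi(u)^\top f+w]\quad(k\ge\nu),\qquad \mathcal T=\sum_{i=0}^{\nu}t_i\mathfrak q^{-i},\qquad \sum_i t_i=1. \tag{2}$$

Let $A_j(\xi)$ be the matrix with rows $\partial^\alpha\varphi(\xi)^\top$, $|\alpha|\le j$.

**Assumption 2.2 (Order of the nonlinearity).** *The excitation takes values in a compact convex set $\Omega$ with nonempty interior. The map $\varphi$ is smooth on an open convex set $\mathcal O\supset\Omega$. For some $\kappa\ge1$, each of $A_0,\dots,A_\kappa$ has constant rank on $\mathcal O$, and $A_\kappa$ is the first of them to be injective.*

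For scalar $u$ and a nonvanishing Wronskian, $\kappa=m$. If $\varphi$ lists all monomials of degree at most $d$ in $p$ variables, then $\kappa=d$.

A *nominal run* is a solution with $|\Delta f|\le\lambda/2$ and $|w|\le\sigma/2$, such as a noise-free run with constant faults. Given a nominal run, collect the values of the fault at time $k$ over all admissible solutions with the same measurements up to $k$. Let $\mathcal R(k)$ be half the diameter of this set. Every causal estimator has error at least $\mathcal R(k)$ in the worst case over those solutions.

### 2.2. Current approach and open challenge

For $m=1$, $\mathcal T=1$ and $\sigma=0$, [1, Proposition 3.3] bounds the regression error by $C\lambda n/V_n[E(z)]$. To compare this with a lower bound, we describe how far the excitation can move on each time scale.

**Definition 2.3 (Profile).** *A profile is a function $v:[1,\infty)\to(0,1]$ such that $v(n)$ and $\psi(n)=n/v(n)$ are nondecreasing. A signal $u$ has profile $v$ if $|u(k)-u(l)|\le v(|k-l|)$ for $k\ne l$. We set*

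$$\rho_0=\max\{1,\sigma/\lambda\},\qquad \rho_{j+1}=\psi(\rho_j),\qquad v_j=v(\rho_j). \tag{3}$$

The normalization $v\le1$ is a choice of units. For $\varphi=(1,\xi,\dots,\xi^m)^\top$, the fault polynomial $(\xi-u(k))^m$ produces a signal of size at most $v(n)^m$ in the window. Meanwhile the faults drift by up to $\lambda n$. This suggests an error of order $\lambda n/v(n)^m$. The question is whether that loss belongs to the problem or to the use of a single window.

### 2.3. Outline of the approach

The case $\varphi=(1,\xi,\xi^2)^\top$, $|u|\le1$, $\sigma=0$ shows the idea. Let $a=\mu_{\lceil\rho_1\rceil}[u]$, and let $g(k)$ be the coefficient vector of

$$\xi\mapsto(\xi-a(k))^2-(u(k)-a(k))^2 .$$

This polynomial vanishes at $u(k)$, so the fault $g$ is invisible. We have $|u-a|\le v_1$, $|\Delta u|\le v_0$ and $|\Delta a|\le1/\rho_2=v_0v_1$. These give $|\Delta g|\le7/\rho_2$. Hence a curvature fault of size $\lambda\rho_2/14$ can hide within the drift budget $\lambda/2$.

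In general we use $\kappa$ moving averages, with horizons $\rho_0,\dots,\rho_{\kappa-1}$. The matching estimator works on the same time scales. Its $j$-th stage recovers the derivatives up to order $j$ of $\varphi(\cdot)^\top f(k)$ at $u(k)$.

## 3. Performance Limits and Filter Design: Main Results

The proofs are deferred to Section 4.

### 3.1. Lower bound: invisible faults

**Theorem 3.1 (Performance limit).** *Under Assumption 2.2 there is $c>0$, depending only on $\varphi$ and $\Omega$, with the following property. For every excitation $u$ with profile $v$, there is a signal $g$, depending causally on $u$, such that at all times*

$$|\Delta g|\le\lambda/2,\qquad |\varphi(u)^\top g|\le\sigma/2,\qquad c\lambda\rho_\kappa\le|g|\le\lambda\rho_\kappa . \tag{4}$$

*Consequently, every nominal run with this excitation satisfies $\mathcal R(k)\ge c\lambda\rho_\kappa$ for all $k$.*

The faults $f+g$ and $f-g$, with suitable admissible disturbances, produce identical trajectories. The limit therefore holds under any feedback law whose nominal excitation has profile $v$, and for noncausal estimators too.

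Knowing that the system is healthy until $k_0$ does not remove the limit. Multiplying $g$ by $\frac13\min\{1,(k-k_0)_+/\rho_\kappa\}$ gives the bound with $c/3$ for $k\ge k_0+\rho_\kappa$.

### 3.2. Upper bound: a cascade of regressions

The following condition replaces the positive-variance requirement of [1].

**Definition 3.2 (Rich samples).** *A finite nonempty set $S$ is $(\gamma,R)$-rich at time $k$ if the points $y(s)=(u(s)-u(k))/R$, $s\in S$, lie in the unit ball and $\|Q(y)\|_S\ge\gamma\|Q\|$ for every polynomial $Q$ of degree at most $\kappa$.*

**Definition 3.3 (Cascade).** *Fix $\gamma>0$, horizons $n_1,\dots,n_\kappa\ge1$ and radii $R_1,\dots,R_\kappa>0$. Put $G_0=\{k\ge\nu\}$, $r_0=r$ and $M_0=\mathcal T[\varphi(u)^\top]$.*

*For $j=1,\dots,\kappa$, let $G_j$ be the set of times $k$ for which $G_{j-1}\cap(k-n_j,k]$ contains a set that is $(\gamma,R_j)$-rich at $k$. Select such a set $S_j(k)$ by a fixed causal rule, using the whole window whenever it qualifies. For $k\in G_j$ define*

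$$\widehat f_j(k)=\arg\min_{g\in\mathbb R^{m+1}}\|r_{j-1}-M_{j-1}g\|_{S_j(k)},\qquad M_j=A_j(u),\qquad r_j=M_j\widehat f_j . \tag{5}$$

*The output is the most recent value of $\widehat f_\kappa$.*

With a full window, the first stage is the filter of [1] with its dynamic pre-filter and a deadbeat denominator. Each later stage is a matrix-weighted moving average of the preceding estimates.

**Theorem 3.4 (Performance bound).** *Under Assumptions 2.1 and 2.2 there are $c_0,C>0$, depending only on $\varphi,\Omega,\mathcal T,\gamma$, with the following property. Suppose*

$$\max_jR_j\le c_0,\qquad \sup_k|\Delta u(k)|\le c_0R_1 . \tag{6}$$

*Then the minimizers in (5) are unique. For every admissible solution and $k\in G_\kappa$,*

$$|\widehat f_\kappa(k)-f(k)|\le Cb_\kappa,\qquad\text{where}\quad b_0=\sigma,\quad b_j=\frac{b_{j-1}+\lambda n_j}{R_j}. \tag{7}$$

Each stage treats the error of its predecessor as noise. It can lengthen its horizon to $n_j\asymp b_{j-1}/\lambda$ without changing the order of the numerator in (7), and so benefit from a larger excursion of $u$.

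### 3.3. Sharpness: designed excitation

**Theorem 3.5 (Optimal probing).** *Let Assumptions 2.1 and 2.2 hold. For every profile $v$ and all $\lambda>0$, $\sigma\ge0$, there is an $\Omega$-valued signal $u$ with profile $v$ for which a cascade with full windows satisfies*

$$|\widehat f_\kappa(k)-f(k)|\le C\lambda\rho_\kappa\qquad(k\ge C\rho_{\kappa-1})$$

*on every admissible solution with excitation $u$. The constant depends only on $\varphi,\Omega,\mathcal T$. The signal is a constant plus $\kappa$ periodic components, which are sinusoids when $p=1$.*

Thus, when the excitation can be chosen freely subject to its profile, the best long-run accuracy over all probing signals and all estimators has order

$$\lambda\,\underbrace{\psi\circ\cdots\circ\psi}_{\kappa\text{ times}}\big(\max\{1,\sigma/\lambda\}\big).$$

### 3.4. Sharpness: rough and Brownian excitation

Now let the excitation be sampled from a given path $X:[0,1]\to\Omega$, and let the faults drift at unit speed in physical time:

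$$u(k)=X(\min\{kh,1\}),\qquad \lambda=h,\qquad \varepsilon=\max\{h,\sigma\}. \tag{8}$$

For $0<\beta<1$, call a scalar path *$\beta$-rough* if there is $\gamma_0>0$ such that, on every closed interval $I\subset[0,1]$,

$$\gamma_0|I|^\beta\le\max_IX-\min_IX\le|I|^\beta .$$

Scaled Weierstrass functions with a large base are examples [11, Example 11.3]. Constants in this subsection are independent of $h$, $\sigma$ and $k$.

**Corollary 3.6 (Rough excitation).** *Let Assumptions 2.1 and 2.2 hold, and let $X$ in (8) be $\beta$-rough. For sufficiently small $\varepsilon$ and $kh\in[1/2,1]$, every nominal run satisfies*

$$\mathcal R(k)\asymp\varepsilon^{(1-\beta)^\kappa}.$$

*A cascade with full windows attains this order.*

A single regression falls short even when the aggregated fault is measured exactly.

**Proposition 3.7 (Single regression).** *Let $X$ in (8) be $\beta$-rough, let $\varphi=(1,\xi,\dots,\xi^m)^\top$, and consider the plant $r=\varphi(u)^\top f$. Take any $k\le1/h$ and any horizon $n\le k+1$ for which ordinary least squares over the last $n$ samples has a unique solution. Then there is an admissible fault with $f_{\rm m}\equiv0$ for which*

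$$|\widehat f_{\rm m}(k)|\ge c\,(hn)^{1-m\beta}\ge c'\,h^{\max\{1-m\beta,0\}}\qquad(h\le1),$$

*with $c,c'$ independent of $n$.*

For $m=1$ and this plant, the bound of [1] has the optimal order $h^{1-\beta}$ at any sufficiently large fixed horizon, because $V_n[u]\asymp(hn)^\beta$ by Lemma 4.3. For $m\ge2$ we have $(1-\beta)^m>\max\{1-m\beta,0\}$. When $m\beta\ge1$, no choice of horizon makes the worst-case error of the single regression tend to zero, while the cascade converges. The proposition concerns the choice of horizon. It does not cover detection filters that are retuned with $h$.

**Theorem 3.8 (Brownian excitation).** *Let $X$ in (8) be a $p$-dimensional Brownian motion. Let Assumptions 2.1 and 2.2 hold with $\mathcal O=\mathbb R^p$ and $\Omega$ a ball containing the path. Almost surely, for all sufficiently small $\varepsilon$ and all $kh\in[1/2,1]$, every nominal run satisfies*

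$$\mathcal R(k)\asymp\varepsilon^{2^{-\kappa}}\big(\log(1/\varepsilon)\big)^{2^{-\kappa}-1}. \tag{9}$$

*A cascade with selected samples attains this order. The constants and the threshold on $\varepsilon$ may depend on the path.*

**Corollary 3.9 (Wiener polynomials).** *Let $W$ be a $p$-dimensional Brownian motion and $d\ge1$. Almost surely, as $\varepsilon\to0$,*

$$\sup\Big\{\|a\|_\infty:\ \operatorname{Lip}(a)\le1,\ \Big\|\sum_{|\alpha|\le d}a_\alpha W^\alpha\Big\|_\infty\le\varepsilon\Big\}\asymp\varepsilon^{2^{-d}}\big(\log(1/\varepsilon)\big)^{2^{-d}-1}.$$

*The supremum is over all coefficient functions $a=(a_\alpha)$ on $[0,1]$, adapted or not. The constants may depend on the path.*

In particular, the base 2 approached in [6] is optimal in every degree. Unlike [6], we make no claim about the probability of exceptional events at a fixed $\varepsilon$.

## 4. Technical Preliminaries and Proofs of Main Results

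### 4.1. Proof of the lower bound

Let $D_i(\xi)$ consist of the rows $\partial^\alpha\varphi(\xi)^\top$ with $|\alpha|=i$. For $\xi,\xi'\in\Omega$ and $0\le i<J\le\kappa$, Taylor's theorem gives

$$|D_i(\xi')g|\le C\sum_{l=i}^{J-1}|D_l(\xi)g|\,|\xi'-\xi|^{l-i}+C|g|\,|\xi'-\xi|^{J-i}. \tag{10}$$

**Lemma 4.1 (Moving projections).** *For $j<\kappa$, let $P_j(\xi)$ be the orthogonal projection onto $\ker A_j(\xi)$. For $\xi,\xi'\in\Omega$,*

$$|g-P_j(\xi)g|\le C|A_j(\xi)g|,$$

$$|P_j(\xi')g-P_j(\xi)g|\le C|\xi'-\xi|\max_{\zeta\in[\xi,\xi']}|A_{j+1}(\zeta)g| .$$

*Proof.* The Moore–Penrose inverse of a smooth matrix of constant rank is smooth [12]. Hence $A_j^\dagger$ and its first derivatives are bounded on $\Omega$. The identity $I-P_j=A_j^\dagger A_j$ gives the first inequality. Differentiating it gives

$$-(\partial_lP_j)g=(\partial_lA_j^\dagger)A_jg+A_j^\dagger(\partial_lA_j)g .$$

All rows of $A_j$ and $\partial_lA_j$ are rows of $A_{j+1}$. Integration along the segment gives the second inequality. ∎

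The right-hand sides involve only low-order derivatives of $\varphi^\top g$. These can be much smaller than $|g|$, which is what the construction exploits.

*Proof of Theorem 3.1.* The sequences $\rho_j$ and $v_j$ are nondecreasing, and $\rho_{j+1}v_j=\rho_j$. Therefore

$$\rho_l\,v_j^{\,l-i}\le\rho_i\qquad(j\le i\le l). \tag{11}$$

*Step 1: moving averages.* Extend $u$ by $u(k)=u(0)$ for $k<0$, which preserves its profile. Put $a_j=\mu_{\lceil\rho_j\rceil}[u]\in\Omega$. Since $\Delta\mu_n[u](k)=(u(k+1)-u(k+1-n))/n$, monotonicity of $v$ and $\psi$ gives

$$|a_j-u|\le v_j,\qquad |\Delta a_j|\le\frac1{\psi(\lceil\rho_j\rceil)}\le\frac1{\rho_{j+1}}\le v_j . \tag{12}$$

*Step 2: construction.* The kernels of $A_{\kappa-1}$ form a smooth vector bundle of positive rank over the convex set $\mathcal O$. Such a bundle is trivial, so it has a smooth section $\theta$ of unit length. Fix $J\in\{1,\dots,\kappa\}$, to be chosen below, and define

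$$g_{J-1}=\rho_J\,\theta(a_{J-1}),\qquad g_{j-1}=P_{j-1}(a_{j-1})\,g_j\quad(j=J-1,\dots,1).$$

We prove by downward induction on $j$ that, at all times,

$$|g_j|\le\rho_J,\quad A_j(a_j)g_j=0,\quad |D_l(a_j)g_j|\le C\rho_l\ \ (j<l<J),\quad |\Delta g_j|\le C. \tag{13}$$

For $j=J-1$, this follows from $\ker A_{\kappa-1}\subset\ker A_{J-1}$, the Lipschitz continuity of $\theta$ on $\Omega$, and (12).

*Step 3: induction.* Suppose (13) holds for $j$. If $\xi\in\Omega$ and $|\xi-a_j(k)|\le3v_j$, then (10) gives, for $i<J$,

$$|D_i(\xi)g_j(k)|\le C\sum_{l=\max\{i,j+1\}}^{J}\rho_l\,v_j^{\,l-i}.$$

By (11) and $v_j\le1$,

$$|D_i(\xi)g_j(k)|\le\begin{cases}C\rho_i,&j\le i<J,\\ C\rho_jv_j,&i<j.\end{cases} \tag{14}$$

Let $j\ge1$. By (12), the segment from $a_{j-1}(k)$ to $a_{j-1}(k+1)$ lies within $3v_j$ of $a_j(k)$. Along this segment, (14) gives $|A_{j-1}g_j(k)|\le C\rho_jv_j$ and $|A_jg_j(k)|\le C\rho_j$. Lemma 4.1 and (12) now yield

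$$|g_{j-1}-g_j|\le C\rho_jv_j, \tag{15}$$

$$|\Delta g_{j-1}|\le|\Delta g_j|+C\rho_j|\Delta a_{j-1}|\le|\Delta g_j|+C .$$

For $j\le l<J$, (14) and (15) give $|D_l(a_{j-1})g_{j-1}|\le C\rho_l+C\rho_jv_j\le C\rho_l$. The first two parts of (13) hold for $j-1$ by the definition of the projection. This completes the induction.

*Step 4: size.* Summing (15) gives $|g_0-g_{J-1}|\le C_1\rho_Jv_{J-1}$, with $C_1\ge1$ independent of $J$. The left side is zero if $J=1$.

Put $\eta=1/(2C_1)$. Choose the largest $J\in\{1,\dots,\kappa\}$ with $v_{J-1}\le\eta$, or $J=1$ if there is none. Then $|g_0|\ge\rho_J/2$. Also $v_j>\eta$ for $J\le j<\kappa$, so $\rho_J\ge\eta^\kappa\rho_\kappa$.

*Step 5: invisibility.* If $\sigma\le\lambda$, then $\rho_0=1$ and $a_0=u$, so $\varphi(u)^\top g_0=0$ by (13). Otherwise, (14) with $i=j=0$ and $\xi=u(k)$ gives $|\varphi(u)^\top g_0|\le C\sigma/\lambda$. In both cases, a sufficiently small fixed multiple $g$ of $\lambda g_0$ satisfies (4).

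In a nominal run, replace $(f,w)$ by $(f\pm g,\ w\mp\varphi(u)^\top g)$. Both choices are admissible and leave (1) unchanged. Hence $\mathcal R(k)\ge|g(k)|$. ∎

### 4.2. Proofs of the cascade and probing bounds

**Lemma 4.2 (One derivative per stage).** *If $c_0$ in (6) is sufficiently small, then for $k\in G_j$ and $g\in\mathbb R^{m+1}$,*

$$\|M_{j-1}g\|_{S_j(k)}\ge c\max\big\{R_j|M_j(k)g|,\ R_j^\kappa|g|\big\}.$$

*Proof.* Write $R=R_j\le1$, $S=S_j(k)$, $\xi=u(k)$ and $\phi=\varphi^\top g$. For $|\alpha|\le j-1$, let $Q_\alpha$ be the Taylor polynomial of degree $\kappa$ at zero of $y\mapsto(\partial^\alpha\phi)(\xi+Ry)$. Put $\Gamma=\max_\alpha\|Q_\alpha\|$.

The constant and linear coefficients of the $Q_\alpha$ give $\Gamma\ge cR|A_j(\xi)g|$. The coefficients of $Q_0$ give $\Gamma\ge cR^\kappa|A_\kappa(\xi)g|\ge cR^\kappa|g|$, since $A_\kappa$ is uniformly injective on $\Omega$. It therefore suffices to prove $\|M_{j-1}g\|_S\ge\gamma\Gamma/2$.

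At the sample points, the Taylor remainders are at most $CR^{\kappa+1}|g|\le CR\Gamma$. Richness then gives

$$\|A_{j-1}(u)g\|_S\ge(\gamma-Cc_0)\Gamma .$$

This settles the case $j\ge2$.

For $j=1$ we must account for $\mathcal T$. Taylor's theorem for $\nabla\phi$ gives $R|\nabla\phi|\le C\Gamma$ at points of $\Omega$ within $2R$ of $\xi$. If $\nu c_0\le1$, these points include $u(s-i)$ for $s\in S$ and $0\le i\le\nu$. Since $\sum t_i=1$,

$$|M_0(s)g-\phi(u(s))|\le\sum_i|t_i|\,|\phi(u(s-i))-\phi(u(s))|\le Cc_0\Gamma .$$

Taking $c_0$ small finishes the proof. ∎

*Proof of Theorem 3.4.* Uniqueness follows from Lemma 4.2. Put $d_j=r_j-M_jf$ on $G_j$. By (2),

$$d_0(s)=\sum_it_i\big[\varphi(u(s-i))^\top(f(s-i)-f(s))+w(s-i)\big],$$

so $|d_0|\le C(\lambda+\sigma)$.

Fix $k\in G_j$. On $S_j(k)$, the signal $M_{j-1}(\widehat f_j(k)-f(k))$ is an orthogonal projection of

$$r_{j-1}-M_{j-1}f(k)=d_{j-1}+M_{j-1}\big(f-f(k)\big).$$

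Its norm is therefore at most $\sup_{G_{j-1}}|d_{j-1}|+C\lambda n_j$. Lemma 4.2 gives

$$|d_j(k)|\le\frac C{R_j}\Big(\sup_{G_{j-1}}|d_{j-1}|+\lambda n_j\Big).$$

Since $n_1\ge1$, induction yields $|d_j|\le Cb_j$ for $j\ge1$. Finally, $d_\kappa=A_\kappa(u)(\widehat f_\kappa-f)$, and $A_\kappa$ is uniformly injective. ∎

*Proof of Theorem 3.5.* Choose a Lipschitz, 1-periodic curve $\zeta$ with $|\zeta|\le1/4$ on which no nonzero polynomial of degree at most $\kappa$ vanishes identically. For $p=1$ take $\zeta(t)=\frac14\sin2\pi t$. In general take a closed polygon through a small product grid with $\kappa+1$ points per coordinate. By compactness, there is $\gamma>0$ with

$$\int_0^1Q(\zeta(t)-a)^2\,dt\ge4\gamma^2\|Q\|^2\qquad(|a|\le1/4,\ \deg Q\le\kappa). \tag{16}$$

Let $\xi_*$ be an interior point of $\Omega$. For a large constant $B$, define

$$n_j=\lceil B^{2j}\rho_{j-1}\rceil,\qquad R_j=B^{j-\kappa-1}v_{j-1},\qquad u(k)=\xi_*+\sum_{j=1}^\kappa R_j\,\zeta(k/n_j).$$

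Until $B$ is fixed, constants do not depend on it.

Over a lag $\ell\ge1$, the $j$-th component changes by at most

$$\frac CB\,v_{j-1}\min\{1,\ell/\rho_{j-1}\}\le\frac CB\,v(\ell),$$

by monotonicity of $v$ and $\psi$. Also $R_j\le1/B$. For large $B$, the signal thus has profile $v$ and stays in $\Omega$.

The ratio $R_j/n_j$ lies between $\frac12B^{-j-\kappa-1}/\rho_j$ and $B^{-j-\kappa-1}/\rho_j$. Consequently,

$$R_i\le R_j/B\quad(i<j),\qquad R_i/n_i\le2R_j/(Bn_j)\quad(i>j).$$

So for $k-n_j<s\le k$,

$$\big|(u(s)-u(k))/R_j-\big(\zeta(s/n_j)-\zeta(k/n_j)\big)\big|\le C/B .$$

The mean of $Q(y(s))^2$ over this window therefore differs from the integral in (16), with $a=\zeta(k/n_j)$, by at most $C(1/B+1/n_j)\|Q\|^2$. Hence every full window is $(\gamma,R_j)$-rich for large $B$. Moreover $|\Delta u|\le CR_1/B^2$, so (6) holds.

Fix such a $B$. It is independent of $v$, $\lambda$ and $\sigma$. For $k\ge\nu+\sum_jn_j$, the output uses full windows at every stage. Since $b_0\le\lambda\rho_0$, induction in (7) gives $b_j\le C\lambda\rho_{j-1}/v_{j-1}=C\lambda\rho_j$. ∎

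### 4.3. Proofs for rough excitation

**Lemma 4.3 (Rough windows).** *Let $X$ be $\beta$-rough. There are $c_1,\eta,n_*>0$ with the following property. Take a window of $n\ge n_*$ samples in $[0,1/h]$, ending at $k$, and put $y(s)=(u(s)-u(k))/(hn)^\beta$. For every nonzero $Q$ of degree at most $\kappa$, the window contains at least $\eta n$ consecutive samples on which $Q(y(s))$ has constant sign and absolute value at least $c_1\|Q\|$. In particular, the window is $(c_1\sqrt\eta,(hn)^\beta)$-rich.*

*Proof.* On $I=[(k-n+1)h,kh]$, put $Y(t)=(X(t)-X(kh))/(hn)^\beta$. For $n\ge2$, the range of $Y$ is a subinterval of $[-1,1]$ of length at least $\gamma_0/2$. By compactness, there is $c_1>0$, depending only on $\gamma_0$ and $\kappa$, such that $|Q(Y(t_0))|\ge2c_1\|Q\|$ for some $t_0\in I$.

For $t\in I$ with $|t-t_0|\le2\eta nh$,

$$|Q(Y(t))-Q(Y(t_0))|\le C(2\eta)^\beta\|Q\|\le c_1\|Q\|,$$

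provided $\eta\le1/4$ is small enough. These times form an interval of length at least $2\eta nh$. It contains at least $\eta n$ samples when $n\ge n_*=\lceil1/\eta\rceil$. ∎

*Proof of Corollary 3.6.* The excitation has profile $v(n)=\min\{1,(hn)^\beta\}$. For $\varepsilon\le1$, (3) gives $h\rho_j=\varepsilon^{(1-\beta)^j}$. Theorem 3.1 gives the lower bound.

For the upper bound, take $n_j=\lceil B\rho_{j-1}\rceil$ and $R_j=(hn_j)^\beta$, where $B\ge n_*$ and $B^{-\beta}\le c_0$. Lemma 4.3 gives richness, and $|\Delta u|\le h^\beta\le c_0R_1$. As $\varepsilon\to0$, both $\max_jR_j$ and $h(\nu+\sum_jn_j)$ tend to zero. Thus Theorem 3.4 applies for $kh\in[1/2,1]$, with $b_j\le Ch\rho_j$. ∎

*Proof of Proposition 3.7.* Put $R=(hn)^\beta$. By the normal equations, the estimate of the leading coefficient is $\sum_s\pi_sr(s)$, where $\pi_s=Q(y(s))$ for a polynomial $Q$ of degree at most $m$. Least squares reproduces polynomials of this degree. Hence $\sum_s\pi_s(u(s)-u(k))^m=1$, and so

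$$\sum_s|\pi_s|\ge R^{-m}.$$

If $n<n_*$, take $f_{\rm a}(s)=\frac h2\operatorname{sign}\pi_s$ in the window and zero elsewhere. The estimate is at least $hR^{-m}/2\ge hnR^{-m}/(2n_*)$.

If $n\ge n_*$, note that $\|Q\|\ge cR^{-m}/n$. Let $\mathcal B$ be the block of samples given by Lemma 4.3, and take $f_{\rm a}(s)=h\operatorname{dist}(s,\mathbb Z\setminus\mathcal B)$. The estimate has absolute value at least

$$c_1\|Q\|\,h\,(\#\mathcal B)^2/4\ge c\,hnR^{-m}.$$

Both faults are admissible with $f_{\rm m}\equiv0$. The second inequality of the proposition follows from $h\le hn\le2$. ∎

### 4.4. Proofs for Brownian excitation

*Proof of Theorem 3.8.* Put $\omega(t)=\sqrt{t\log(\mathrm e/t)}$. By Lévy's modulus of continuity [13, Chapter 1], almost surely there is $K<\infty$ with

$$|X(t)-X(s)|\le K\omega(|t-s|)\qquad(s,t\in[0,1]).$$

*Step 1: lower bound.* The signal $u/K$ has profile $v(n)=\omega(\min\{hn,1\})$. The numbers $\varepsilon_j=h\rho_j$ satisfy

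$$\varepsilon_0=\varepsilon,\qquad \varepsilon_{j+1}=\frac{\varepsilon_j}{\omega(\varepsilon_j)}=\sqrt{\frac{\varepsilon_j}{\log(\mathrm e/\varepsilon_j)}} .$$

Induction gives $\varepsilon_j\asymp\varepsilon^{2^{-j}}(\log(1/\varepsilon))^{2^{-j}-1}$. Now apply Theorem 3.1 to $u/K$ and $\varphi(K\,\cdot)$.

*Step 2: rich patterns.* To match the logarithm, we select unusually large excursions. Choose points $\zeta_1,\dots,\zeta_{N_0}$ in the ball of radius $1/2$ on which no nonzero polynomial of degree at most $\kappa$ vanishes identically. Put $\zeta_0=0$. By compactness, there are $\gamma>0$ and $\eta\in(0,1/2]$ such that

$$|y_i-\zeta_i|\le\eta\ \text{ for all }i\quad\Longrightarrow\quad \frac1{N_0}\sum_iQ(y_i)^2\ge\gamma^2\|Q\|^2 \tag{17}$$

for every $Q$ of degree at most $\kappa$.

Let $R(\ell)=\sqrt{\ell\log(1/\ell)/(16N_0)}$. Call $t\in[N_0\ell,1]$ an *$\ell$-pattern time* if

$$|X(t-i\ell)-X(t)-R(\ell)\zeta_i|\le\eta R(\ell)/2\qquad(1\le i\le N_0).$$

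For fixed $t$, the vectors $Z_i=(X(t-i\ell)-X(t-(i-1)\ell))/\sqrt\ell$ are independent standard Gaussians. Put $\tau=R(\ell)/\sqrt\ell$, which tends to infinity as $\ell\to0$. For small $\ell$, the pattern occurs whenever $|Z_i-\tau(\zeta_i-\zeta_{i-1})|\le1$ for all $i$. These unit balls lie within $2\tau$ of the origin. So the pattern has probability at least $c\exp(-2N_0\tau^2)=c\ell^{1/8}$.

An interval of length $\ell^{3/4}/2$ contains at least $c\ell^{-1/4}$ nonoverlapping blocks of length $N_0\ell$. It therefore lacks a pattern time with probability at most $\exp(-c\ell^{-1/8})$. Take a union bound over a grid of such intervals, and apply the Borel–Cantelli lemma along dyadic $\ell$. Almost surely, for all small dyadic $\ell$,

$$\text{every subinterval of }[0,1]\text{ of length }\ell^{3/4}\text{ contains an }\ell\text{-pattern time.} \tag{18}$$

*Step 3: parameters.* For $B\ge1$ we have $\omega(\ell/B)\le\sqrt{(1+\log B)/B}\;\omega(\ell)$. Also $R(\ell)\asymp\omega(\ell)$ for small $\ell$. Thus we can fix $B\ge2$ such that, for all small $\ell$,

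$$2K\omega(\ell/B)\le\min\{\eta/2,c_0\}\,R(\ell). \tag{19}$$

Choose a dyadic $\ell_j\in[B\varepsilon_{j-1},2B\varepsilon_{j-1})$, and put

$$R_j=R(\ell_j),\qquad n_j=\lceil(N_0+1)\ell_j/h\rceil .$$

Since $h\le\ell_1/B$, condition (6) holds for small $\varepsilon$. Induction in (7) gives $b_j\le C\varepsilon_{j-1}/\omega(\varepsilon_{j-1})=C\varepsilon_j$.

*Step 4: availability of samples.* We claim that, for small $\varepsilon$, every $\ell_j$-pattern time $t\ge j/(4\kappa)$ satisfies $k=\lfloor t/h\rfloor\in G_j$.

Put $\delta_1=h$ and $\delta_j=\ell_{j-1}^{3/4}+h$ for $j\ge2$. Since $\varepsilon_{j-2}^{3/4}=o(\varepsilon_{j-1})$, we have $h\le\delta_j\le\ell_j/B$ for every $j$. For each $1\le i\le N_0$, choose $s_i\in G_{j-1}$ with

$$t-i\ell_j-\delta_j\le s_ih\le t-i\ell_j .$$

For $j=1$ this is done by rounding down. For $j\ge2$ it follows from (18) and the claim for $j-1$.

The $s_i$ are distinct and lie in $(k-n_j,k]$. The difference $u(s_i)-u(k)$ is within $2K\omega(\delta_j)$ of $X(t-i\ell_j)-X(t)$. By (19), the point $(u(s_i)-u(k))/R_j$ is therefore within $\eta$ of $\zeta_i$. By (17) these samples are rich, which proves the claim.

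Finally, let $kh\in[1/2,1]$. By (18) and the claim, the latest time $k'\le k$ in $G_\kappa$ satisfies $(k-k')h\le\ell_\kappa^{3/4}+h=o(\varepsilon_\kappa)$. Theorem 3.4 bounds the output error by $C\varepsilon_\kappa+(k-k')h\le C\varepsilon_\kappa$. ∎

*Proof of Corollary 3.9.* Let $\varphi$ list the monomials of degree at most $d$, so that $\kappa=d$. Take $X=W$ and the plant $r=\varphi(u)^\top f+w$.

For the upper bound, let $a$ satisfy the two constraints. Put $h=\sigma=\varepsilon$, $f(k)=a(\min\{kh,1\})$ and $w=-\varphi(u)^\top f$. This solution is admissible and has $r=0$, so the cascade outputs zero. The error bound just proved gives $|a(kh)|\le C\varepsilon_d$ for $kh\in[1/2,1]$. Lipschitz continuity extends this to all of $[1/2,1]$. The probabilistic part of the proof used only the increments of $X$. It therefore also applies to $W(1-t)$, which covers $[0,1/2]$.

For the lower bound, fix $\sigma=\varepsilon$ and let $\lambda=h\le\varepsilon$. Take the signal $g$ from Theorem 3.1, as in Step 1, and interpolate it linearly at the times $kh$. The resulting functions are 1-Lipschitz, with norm at least $c\varepsilon_d$ at the grid points and at most $\varepsilon_d$ everywhere. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $h\to0$. Its limit $a$ satisfies $|\varphi(W)^\top a|\le\varepsilon$ and $|a|\ge c\varepsilon_d$ on $[0,1]$. ∎

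## 5. Case Study: A Degrading Steering Actuator

The figures in this section are calculated from the model and the results above.

### 5.1. Offset and gain

The vehicle study in [1] has $\varphi=(1,\xi)^\top$. Its steering input is a sinusoid of amplitude $2.3\cdot10^{-3}$ rad and frequency $0.3$ Hz, sampled every $0.01$ s. Hence $|\Delta u|<4.34\cdot10^{-5}$. The simulated offset ramps at about $4.36\cdot10^{-6}$ rad per sample.

Consider the two faults

$$(f_{\rm a},f_{\rm m})=(-0.1u,\ 0)\qquad\text{and}\qquad(f_{\rm a},f_{\rm m})=(0.1u,\ -0.2).$$

Their difference is an invisible fault of order $\kappa=1$. Both offsets move more slowly than the simulated ramp, and both aggregated faults equal $-0.1u$. With this input, knowledge of that drift rate alone cannot distinguish an intact gain from a 20% loss. The accurate estimates in [1] rely on the additional fact that the simulated faults settle to constants.

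### 5.2. Higher-order degradation

Suppose the characteristic degrades by a polynomial of degree $m$, the input is $\beta$-rough, and there is no noise. The table gives the exponent of $h$ in the worst-case error. The single-regression entries are the upper limits on the exponent from Proposition 3.7.

| $m$ | Optimal, $\beta=1/4$ | Single regression, $\beta=1/4$ | Optimal, $\beta=1/2$ | Single regression, $\beta=1/2$ |
|---|---|---|---|---|
| 1 | $3/4$ | $3/4$ | $1/2$ | $1/2$ |
| 2 | $9/16$ | $1/2$ | $1/4$ | $0$ |
| 3 | $27/64$ | $1/4$ | $1/8$ | $0$ |
| 4 | $81/256$ | $0$ | $1/16$ | $0$ |

For $\beta=1/2$, adding a curvature fault already prevents the single regression from converging in the worst case. The cascade restores convergence for every $m$. However, for fixed $m$ and $\delta\to0$, no estimator guarantees accuracy $\delta$ unless the sampling period is $O(\delta^{2^m})$.

## 6. Conclusion and Future Directions

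The ratio of horizon to excitation in [1] is a true limit for one multiplicative fault. For nonlinearities of order $\kappa$ satisfying our assumptions, the limit is obtained by composing this ratio with itself $\kappa$ times. Invisible faults built from moving averages prove the lower bound. A cascade of regressions on the same time scales attains it for designed, uniformly rough and Brownian excitations.

We have not optimized the constants or their growth with $\kappa$. The lower bound need not be tight for a particular signal that stays far below its profile, and a formula for each individual signal remains open. It would also be useful to treat operating points where the ranks in Assumption 2.2 drop, and excitations that are measured with error.

## References

[1] C. van der Ploeg, M. Alirezaei, N. van de Wouw and P. Mohajerin Esfahani. Multiple faults estimation in dynamical systems: Tractable design and performance bounds. arXiv:2011.13730.

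[2] C. van der Ploeg, E. Silvas, N. van de Wouw and P. Mohajerin Esfahani. Real-time fault estimation for a class of discrete-time linear parameter-varying systems. *IEEE Control Systems Letters* 6, 2022.

[3] G. de Albuquerque Gleizer, P. Mohajerin Esfahani and T. Keviczky. Active estimation of multiplicative faults in dynamical systems. Preprint, 2025.

[4] M. Casini, A. Garulli and A. Vicino. A recursive technique for tracking the feasible parameter set in bounded error estimation. *International Journal of Adaptive Control and Signal Processing*, 2017.

[5] P. C. B. Phillips, D. Li and J. Gao. Estimating smooth structural change in cointegration models. *Journal of Econometrics* 196, 2017.

[6] M. Hairer and J. C. Mattingly. A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. *Electronic Journal of Probability* 16, 2011. arXiv:0808.1361.

[7] Y. Bakhtin and J. C. Mattingly. Malliavin calculus for infinite-dimensional systems with additive noise. *Journal of Functional Analysis* 249, 2007.

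[8] M. Hairer and N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Annals of Probability* 41, 2013.

[9] P. Shvartsman. On Lipschitz selections of affine-set valued mappings. *Geometric and Functional Analysis* 11, 2001.

[10] C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[11] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Second edition, Wiley, 2003.

[12] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis* 10, 1973.

[13] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.
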